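\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{module}{Module}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RGT}{\operatorname{BayesRGT}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Regret Bound for\\ Thompson Sampling-Guided Directed Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed evolution improves a population of sequences by repeated mutation, recombination and selection. Yuan et al.\ (2022) steer these operations with a posterior sample of a linear utility. For a large enough population, they bound the Bayesian regret by $\tilde O(d^2\sqrt{MT}/(\mu\sqrt\lambda))$, with $d$ features, population size $M$, $T$ rounds, mutation rate $\mu$ and prior precision $\lambda$. We give a self-contained proof, of less than two pages, for the process they analyze. One generation contracts the expected optimality gap of every population, and posterior sampling turns this contraction into a scalar recursion for the regret itself. No confidence set, high-probability event or martingale inequality is needed. The argument applies to every $M\ge1$ and lowers the leading term to $\tilde O((\sqrt d+1/\mu)\,\sigma d\sqrt{MT})$, where $\sigma$ is the noise level.
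\end{abstract}

\section{Introduction}

Protein engineers search a combinatorial space of sequences for one of high utility, and each measurement of utility is noisy and expensive. Directed evolution (DE) conducts this search with a population: new candidates come only from mutating and recombining the current ones. \citet{yuan} modeled DE as a bandit problem with a linear utility on $\{0,1\}^d$. In their algorithm, Thompson Sampling-guided Directed Evolution (TS-DE), each generation is bred under a fresh posterior sample of the utility. Their main theorem states that for $M=\Omega(\log(dT)/\mu^2)$,
\begin{equation}\label{eq:source}
\RGT(T,M)=\tilde O\Big(\frac{d^2}{\mu\sqrt\lambda}\sqrt{MT}\Big),
\end{equation}
where their $\tilde O$ hides logarithmic factors and terms of lower order in $T$.

The original proof is long for two reasons. First, crossover makes progress only in a diverse population. The authors therefore show that, with high probability, the favorable bit is well represented at every site in every round, and they condition on this event. Second, the sampled objective changes from round to round. They handle this by comparing consecutive samples, using confidence ellipsoids, a self-normalized martingale inequality and a four-term expansion of the optimization error.

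Two observations remove both difficulties.
\begin{itemize}
\item \emph{Diversity need not be maintained.} Suppose that a fraction $b$ of the population carries the wrong bit at some site. Mutation gains a multiple of $(b-\frac12)_+$ there, and crossover is worth a multiple of $b(1-b)$. These two quantities add up to at least $b/2$, whatever $b$ is. Hence the expected gap of every population contracts.
\item \emph{Consecutive samples need not be compared.} The old population has the same joint law with the new sample as with the true parameter. The quantity that contracts in round $t$ is therefore, in expectation, exactly the regret per individual of round $t-1$.
\end{itemize}
What remains is a prediction error. By linearity it involves only the mean of each population, and one determinant estimate bounds it. This recovers \eqref{eq:source} with no condition on $M$, and saves a factor $\sqrt d$ in the leading term when $\mu,\sigma,\lambda$ are constants.

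Throughout, TS-DE means the process analyzed in \citep{yuan}. The pseudocode printed there differs from that process in its treatment of ties, as we explain in Section~\ref{sec:modules}.

\section{Related work}

The proof draws on evolutionary computation and on linear bandits.

\paragraph{Evolutionary algorithms.}
The closest work is \citep{yuan}. We take from it the model, the site-by-site formula for the gap, the use of Khintchine's inequality for the gain of a crossover, and the division of the regret into optimization and prediction errors. Everything we use is proved again below, with Littlewood's moment argument \citep{littlewood} for Khintchine's inequality. Contraction of an expected gap is known in this field as multiplicative drift \citep{doerr}. Among later papers, \citet{zontar} reproduces the experiments of \citep{yuan}, and \citet{qiu} bound the regret of a different, tree-search algorithm under an assumed local improvement condition. We know of no other proof of \eqref{eq:source}.

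\paragraph{Linear bandits.}
Exchanging the sample for the true parameter, given the history, is the basic device in the Bayesian analysis of Thompson sampling \citep{russo,osband}. In \citep{yuan} it is applied to the optimal value, and here also to the gap of the previous population. Our determinant estimate is the standard elliptical potential argument \citep{dani,abbasi}. For the Gaussian linear bandit, \citet{kalkanli} proved an $\tilde O(\sqrt T)$ bound, and \citet{zhu} separated the noise-dependent leading term from an additive prior-dependent term. Our bound on the prediction error has the same form as theirs and uses the same tools, namely Cauchy--Schwarz in the posterior norm and a split into small and large widths.

\paragraph{Remark.}
These bandit results assume that the learner maximizes the sampled utility, whereas TS-DE takes one evolutionary step toward the maximum. Our contribution is the unconditional contraction of Theorem~\ref{thm:contract} together with the recursion \eqref{eq:rec}, which reduce the second setting to the tools of the first.

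\section{Bandit model for directed evolution}

\subsection{Utility model, recombination and mutation operators}

We use the model of \citep{yuan} and identify each sequence with its motif feature vector in $\{0,1\}^d$. A \emph{population} $S$ is a list of $M$ such vectors, with repetitions allowed. Its mean is $\bar x(S)$. We write $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}[Linear Bayesian utility]\label{as:linear}
Put $f_\theta(x)=\langle\theta,x\rangle$. The true utility is $f_{\theta^\star}$, where $\theta^\star\sim\mathcal N(0,\lambda^{-1}I)$ and $\lambda>0$.
\end{assumption}

\begin{definition}[Mutation]
For $\mathcal I\subset[d]$ and $\mu\in(0,1)$, the operator $\texttt{Mut}(x,\mathcal I,\mu)$ replaces each bit $x_i$ with $i\in\mathcal I$, independently and with probability $\mu$, by a fair random bit.
\end{definition}

\begin{definition}[Recombination]
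The child $z=\texttt{Rcb}(x,y)$ takes each bit from $x$ or from $y$ according to an independent fair coin. Equivalently, $z_i=\frac12(x_i+y_i)+\frac12\varepsilon_i(x_i-y_i)$ with independent uniform signs $\varepsilon_i$.
\end{definition}

\subsection{Regret minimization problem formulation}

\begin{assumption}[Noisy feedback]\label{as:noise}
Evaluating $x$ returns $f_{\theta^\star}(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.
\end{assumption}

\begin{definition}[Gap and Bayesian regret]
Let $F^\star(\theta)=\max_{x\in\{0,1\}^d}f_\theta(x)=\sum_i(\theta_i)_+$. The \emph{gap} of a population is
\[
G(\theta,S)=F^\star(\theta)-\langle\theta,\bar x(S)\rangle\in[0,\|\theta\|_1].
\]
If $S_t$ is the population evaluated in round $t$, then
\[
\RGT(T,M)=\E\sum_{t=1}^T\sum_{x\in S_t}\big(F^\star(\theta^\star)-f_{\theta^\star}(x)\big)=M\sum_{t=1}^T\E\,G(\theta^\star,S_t).
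\]
\end{definition}

\section{Thompson Sampling-guided directed evolution (TS-DE)}

\subsection{Crossover-then-selection and directed mutation}\label{sec:modules}

\begin{module}[$\texttt{Crossover\_Selection}(f_\theta,S)$]\label{mod:cross}
Output $M$ independent children. For each one, draw parents $x,y$ from $S$ uniformly with replacement. Given these parents, draw $z=\texttt{Rcb}(x,y)$ conditioned on $f_\theta(z)\ge\frac12(f_\theta(x)+f_\theta(y))$.
\end{module}

\begin{module}[$\texttt{Directed\_Mutation}(f_\theta,S,\mu)$]\label{mod:mut}
Let $\mathcal I=\{i:\theta_i\bar x_i(S)\le\theta_i/2\}$. Apply $\texttt{Mut}(\cdot,\mathcal I,\mu)$ independently to each member of $S$.
\end{module}

\paragraph{Remark on ties.}
Module~\ref{mod:cross} states the law of a child on which the analysis of \citep[Appendix C.1]{yuan} rests. Their pseudocode presents it as a rejection loop that redraws the parents after each rejection. For almost every $\theta$, that loop produces exactly this law when ties are accepted with probability $\frac12$. If ties are always accepted, as the printed ``$\ge$'' prescribes, the accepted parents are no longer uniform and the ascent theorem of \citep{yuan} is false. That variant is covered neither by their proof nor by ours. Appendix~\ref{app:ties} verifies these statements about the loop.

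\subsection{Full algorithm}

\begin{algo}[TS-DE]\label{alg}
Fix any population $S_0$. For $t=1,\dots,T$:
\begin{enumerate}
\item From the sequences $x_{s,j}$ and measurements $u_{s,j}$ of earlier rounds, form
\[
V_t=\lambda I+\frac1{\sigma^2}\sum_{s<t}\sum_{j=1}^Mx_{s,j}x_{s,j}^\top,\qquad
\hat\theta_t=\frac1{\sigma^2}V_t^{-1}\sum_{s<t}\sum_{j=1}^Mu_{s,j}x_{s,j}.
\]
\item Sample $\tilde\theta_t=\hat\theta_t+V_t^{-1/2}\xi_t$ with a fresh $\xi_t\sim\mathcal N(0,I)$.
\item Apply Module~\ref{mod:mut} and then Module~\ref{mod:cross} to $S_{t-1}$, both with $\theta=\tilde\theta_t$. Call the result $S_t=(x_{t,1},\dots,x_{t,M})$.
\item Evaluate each $x_{t,j}$ to obtain $u_{t,j}$.
\end{enumerate}
\end{algo}

\section{Main results}

We first state the contraction for a fixed utility, and then the regret bound that it implies. From here on, $\tilde O$ hides only constants and logarithmic factors. Let
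\[
K=\max\{2/\mu,\ 14\sqrt d\}.
\]

\subsection{One generation as a contraction}

\begin{theorem}[Contraction of the gap]\label{thm:contract}
Fix $\theta\in\mathbb R^d$ and a population $S$ of any size $M\ge1$. Let $S'=\textup{\texttt{Directed\_Mutation}}(f_\theta,S,\mu)$ and $S''=\textup{\texttt{Crossover\_Selection}}(f_\theta,S')$. Then
\[
\E\,G(\theta,S'')\le(1-1/K)\,G(\theta,S).
\]
\end{theorem}

\paragraph{Proof sketch.}
The gap is $\sum_i|\theta_i|b_i$, where $b_i$ is the fraction of $S$ with the wrong bit at site $i$. In expectation, mutation lowers it by $\mu\sum_i|\theta_i|(b_i-\frac12)_+$, and crossover by at least $\sum_i|\theta_i|b_i(1-b_i)/(7\sqrt d)$. Adding the two gives the claim. Appendix~\ref{app:contract} has the details.

\paragraph{Remark on diversity.}
In \citep{yuan}, mutation is credited only with supplying diversity for crossover. This is why $1/\mu$ and $\sqrt d$ multiply in their rate. Once the direct gain of mutation is counted, only the larger of the two matters.

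\subsection{Regret bound of TS-DE}

\begin{theorem}\label{thm:main}
Let $\Lambda=\log(1+MT/(\sigma^2\lambda))$ and $\beta=\sqrt{2d+4\log T}$. Under Assumptions~\ref{as:linear} and~\ref{as:noise}, for all $M,T\ge1$, Algorithm~\ref{alg} satisfies
\begin{align*}
\RGT(T,M)&\le K\Big(\beta\sigma\sqrt{2d\Lambda MT}+\frac{dM}{\sqrt\lambda}\big(1+2\beta\sqrt d\,\Lambda\big)\Big)\\
&=\tilde O\Big(\Big(\sqrt d+\frac1\mu\Big)\Big(\sigma d\sqrt{MT}+\frac{d^2M}{\sqrt\lambda}\Big)\Big).
\end{align*}
\end{theorem}

Since $\sqrt d+1/\mu\le2\sqrt d/\mu$, the main theorem of \citep{yuan} follows at once.

\begin{corollary}\label{cor}
With $\rho=\sigma\sqrt{\lambda/d}$, for all $M,T\ge1$,
\[
\RGT(T,M)=\tilde O\Big(\frac{d^2}{\mu\sqrt\lambda}\big(\rho\sqrt{MT}+\sqrt d\,M\big)\Big).
\]
\end{corollary}

\paragraph{Remark on regret bound.}
Corollary~\ref{cor} displays two things that \eqref{eq:source} leaves implicit. The same term $\sqrt d\,M$ appears in the last step of the original proof \citep[Appendix A.10]{yuan}, where it is discarded as lower order in $T$. That proof also tacitly takes $\sigma=O(1)$ in its determinant estimate, and $\lambda=O(d)$ when it replaces $\sqrt{(d+\lambda)/\lambda}$ by $\sqrt{d/\lambda}$. In this range $\rho=O(1)$. Appendix~\ref{app:lower} shows that a term linear in $M$ and some dependence on $\sigma^2\lambda$ are both unavoidable. For $\lambda=\sigma=1$ and $\mu=\frac12$, our leading term is $\tilde O(d^{3/2}\sqrt{MT})$, compared with $\tilde O(d^2\sqrt{MT})$ in \citep{yuan}.

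\subsection{Proof sketch}

Let $r_t=\E\,G(\theta^\star,S_t)$ be the regret per individual in round $t$, and let $\bar x_t=\bar x(S_t)$. The full proof is in Appendix~\ref{app:main}.

\paragraph{Step 1: Regret recursion.}
Posterior sampling gives $\E\,G(\tilde\theta_t,S_{t-1})=r_{t-1}$. Theorem~\ref{thm:contract} then yields
\begin{equation}\label{eq:rec}
r_t\le(1-1/K)\,r_{t-1}+e_t,\qquad e_t:=\E\langle\tilde\theta_t-\hat\theta_t,\bar x_t\rangle .
\end{equation}

\paragraph{Step 2: Prediction error.}
Evaluating $S_t$ adds at least $M\sigma^{-2}\bar x_t\bar x_t^\top$ to the precision matrix. A whole batch can thus be treated as one observation at $\bar x_t$ with variance $\sigma^2/M$, and the growth of $\det V_t$ bounds $\sum_te_t$.

\paragraph{Step 3: Summation.}
Summing \eqref{eq:rec} gives $\sum_tr_t\le K(r_0+\sum_te_t)$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

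\subsection{Regret recursion}

Let $\mathcal H_t$ be generated by the algorithm's random choices and measurements before round $t$. It determines $S_{t-1}$, $V_t$ and $\hat\theta_t$. The queries depend on $\theta^\star$ only through earlier measurements, so Bayes' rule gives $\theta^\star\mid\mathcal H_t\sim\mathcal N(\hat\theta_t,V_t^{-1})$. Both $\tilde\theta_t$ and $S_t$ are produced from $\mathcal H_t$ and fresh randomness. Hence
\[
\text{(a)}\quad(\tilde\theta_t,S_{t-1})\text{ has the same law as }(\theta^\star,S_{t-1}),\qquad
\text{(b)}\quad\E[\theta^\star\mid\mathcal H_t,S_t]=\hat\theta_t.
\]
Recall that $r_t=\E\,G(\theta^\star,S_t)$ and $e_t=\E\langle\tilde\theta_t-\hat\theta_t,\bar x_t\rangle$. For $t\ge1$,
\begin{align*}
r_t&=\E F^\star(\tilde\theta_t)-\E\langle\hat\theta_t,\bar x_t\rangle&&\text{by (a) and (b)}\\
&=\E\,G(\tilde\theta_t,S_t)+e_t\\
&\le(1-1/K)\,\E\,G(\tilde\theta_t,S_{t-1})+e_t&&\text{by Theorem~\ref{thm:contract}, given }(\tilde\theta_t,S_{t-1})\\
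&=(1-1/K)\,r_{t-1}+e_t&&\text{by (a).}
\end{align*}
This is \eqref{eq:rec}.

\subsection{Prediction error}

Put $s_t=\|V_t^{-1/2}\bar x_t\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_{t=1}^Te_t=\E\sum_{t=1}^T\langle\xi_t,V_t^{-1/2}\bar x_t\rangle\le\E\Big[\max_{t\le T}\|\xi_t\|\cdot\sum_{t=1}^Ts_t\Big].
\end{equation}
Jensen's inequality gives $\exp\big(\frac14(\E\max_t\|\xi_t\|)^2\big)\le\sum_t\E\exp(\frac14\|\xi_t\|^2)=T2^{d/2}$, and so
\begin{equation}\label{eq:max}
\E\max_{t\le T}\|\xi_t\|\le\beta .
\end{equation}

We bound $\sum_ts_t$ on every sample path. An empirical covariance matrix is positive semidefinite, so $V_{t+1}\succeq V_t+M\sigma^{-2}\bar x_t\bar x_t^\top$. Taking determinants,
\[
\ell_t:=\log(1+Ms_t^2/\sigma^2)\le\log\det V_{t+1}-\log\det V_t .
\]
Now $V_1=\lambda I$ and $\tr V_{T+1}\le d(\lambda+MT/\sigma^2)$. The AM--GM inequality for the eigenvalues of $V_{T+1}$ therefore gives $\sum_{t\le T}\ell_t\le d\Lambda$.

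We use $\min\{1,v\}\le2\log(1+v)$ for $v\ge0$. If $Ms_t^2\le\sigma^2$, it gives $s_t\le\sigma\sqrt{2\ell_t/M}$. Otherwise it gives $2\ell_t\ge1$, and then $s_t\le\sqrt{d/\lambda}\le2\ell_t\sqrt{d/\lambda}$ because $V_t\succeq\lambda I$. Adding the two bounds and applying Cauchy--Schwarz to $\sum_t\sqrt{\ell_t}$,
\begin{equation}\label{eq:width}
\sum_{t=1}^Ts_t\le\sigma\sqrt{2d\Lambda T/M}+2d\Lambda\sqrt{d/\lambda}.
\end{equation}

\subsection{Final bound}

Let $R=\sum_{t=1}^Tr_t$. Summing \eqref{eq:rec} and using $r_T\ge0$ gives $R\le(1-1/K)(r_0+R)+\sum_te_t$. Also $0\le r_0\le\E\|\theta^\star\|_1\le d/\sqrt\lambda$. By \eqref{eq:cs}--\eqref{eq:width},
\[
\RGT(T,M)=MR\le KM\Big(\frac d{\sqrt\lambda}+\beta\sigma\sqrt{2d\Lambda T/M}+2\beta d\Lambda\sqrt{d/\lambda}\Big),
\]
which is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:contract}}\label{app:contract}

Sites with $\theta_i=0$ contribute nothing to the sums below, so we ignore them. The \emph{wrong} bit at site $i$ is $0$ if $\theta_i>0$ and $1$ if $\theta_i<0$. Let $b_i$ be the fraction of $S$ that carries it. Then $G(\theta,S)=\sum_i|\theta_i|b_i$.

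\paragraph{Gain from mutation.}
Site $i$ belongs to $\mathcal I$ exactly when $b_i\ge\frac12$. In that case its expected wrong fraction becomes $(1-\mu)b_i+\mu/2$. Hence
\begin{equation}\label{eq:mut}
\E\,G(\theta,S')=G(\theta,S)-\mu\sum_i|\theta_i|\,(b_i-\tfrac12)_+ .
\end{equation}

\paragraph{Gain from crossover.}
Fix parents $x,y\in S'$. Before selection, the child's utility exceeds their average by the symmetric variable $W=\sum_ia_i\varepsilon_i$, where $a_i=\frac12\theta_i(x_i-y_i)$. We have $\E W^2=\|a\|^2$ and $\E W^4\le3\|a\|^4$. H\"older's inequality $\E W^2\le(\E|W|)^{2/3}(\E W^4)^{1/3}$ then gives $\E|W|\ge\|a\|/\sqrt3\ge\|a\|_1/\sqrt{3d}$. Since $4\sqrt3<7$, the expected excess of the selected child is
\[
\E[W\mid W\ge0]\ \ge\ \E W_+=\tfrac12\E|W|\ \ge\ \frac1{7\sqrt d}\sum_i|\theta_i|\,\mathbf 1\{x_i\ne y_i\}.
\]

Now average over the mutations and over the two positions in the list from which the parents are drawn. Before mutation, the members in these positions differ at site $i$ with probability $2b_i(1-b_i)$. If they differ, they are distinct members, so mutation flips their $i$-th bits independently with a common probability $q$. They still differ afterwards with probability $q^2+(1-q)^2\ge\frac12$. Thus $\mathbb P(x_i\ne y_i)\ge b_i(1-b_i)$. Each parent is uniform in $S'$, so
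\begin{equation}\label{eq:cross}
\E\,G(\theta,S'')\le\E\,G(\theta,S')-\frac1{7\sqrt d}\sum_i|\theta_i|\,b_i(1-b_i).
\end{equation}

\paragraph{Adding the gains.}
For $b\in[0,1]$ we have $b(1-b)\ge\frac12\min\{b,1-b\}=\frac b2-(b-\frac12)_+$. Both $\mu$ and $1/(7\sqrt d)$ are at least $2/K$. By \eqref{eq:mut} and \eqref{eq:cross},
\[
G(\theta,S)-\E\,G(\theta,S'')\ge\frac2K\sum_i|\theta_i|\Big((b_i-\tfrac12)_++b_i(1-b_i)\Big)\ge\frac1K\sum_i|\theta_i|b_i=\frac{G(\theta,S)}K .
\]
This proves the theorem. \qed

\section{Computations for the remarks}

This appendix is not used in the proofs above.

\subsection{Ties in crossover selection}\label{app:ties}

For almost every $\theta$, and hence almost surely for $\tilde\theta_t$, no nonzero vector in $\{-1,0,1\}^d$ is orthogonal to $\theta$. A tie $W=0$ then occurs exactly when $x=y$, and a pair with $x\ne y$ passes selection with probability $\frac12$. If ties also pass with probability $\frac12$, all pairs pass equally often. The rejection loop then has the law of Module~\ref{mod:cross}.

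Suppose instead that ties always pass. Take $d=1$, $\theta=1$ and a population with a fraction $p$ of ones. One trial outputs a one with probability $p^2+p(1-p)=p$, and a zero with probability $(1-p)^2$. The expected gain in utility is therefore $p^2(1-p)/(1-p+p^2)$. The ascent theorem of \citep[Section 5.1]{yuan} asserts a gain of at least $p(1-p)/\sqrt2$. This fails at $p=\frac12$, and it fails by an unbounded factor as $p\to0$.

\subsection{The additive term and the noise level}\label{app:lower}

By the law of total variance and $V_t\succeq\lambda I$,
\[
\E\|\hat\theta_t\|^2=\E\tr(\lambda^{-1}I-V_t^{-1})\le\lambda^{-2}\,\E\tr(V_t-\lambda I)\le\frac{dM(t-1)}{\sigma^2\lambda^2}.
\]
We have $\E F^\star(\theta^\star)=d/\sqrt{2\pi\lambda}$ and $\|\bar x_t\|\le\sqrt d$. Property (b) of Appendix~\ref{app:main} therefore gives
\[
r_t\ge\frac d{\sqrt\lambda}\Bigg(\frac1{\sqrt{2\pi}}-\sqrt{\frac{M(t-1)}{\sigma^2\lambda}}\Bigg).
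\]
The first round alone costs $Md/\sqrt{2\pi\lambda}$, so a term linear in $M$ is necessary. If $\sigma^2\lambda=100MT$, the total regret is at least $MTd/(4\sqrt\lambda)$. Letting $T\to\infty$ shows that Corollary~\ref{cor} would be false if $\rho$ were replaced by an absolute constant for all $\sigma$ and $\lambda$.

\end{document}
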